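\documentclass[11pt,leqno]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\score}[3]{\mathit{score}_{#1}^{#2}(#3)}
\newcommand{\poly}{|I|^{O(1)}}
\newcommand{\CT}{\mathfrak{CT}}

\begin{document}

\title{Voter Control in Bucklin Elections is\\
Fixed-Parameter Tractable in the Winning Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bucklin count reads the ballots level by level and stops once some
candidate has a majority. Erd\'elyi, Piras, and Rothe showed that this
system resists all standard types of candidate control and of constructive
voter control. Almost all of their reductions for candidate control produce
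counts that stop by level two, whereas those for voter control need counts
of unbounded depth. We ask whether this depth is necessary, and so require
the chair to succeed with elections that are decided by level~$k$. All 14
types of candidate control remain NP-complete for $k=2$. In contrast, all
eight types of voter control, and also constructive bribery with prices,
can be solved in time $2^{O(k\log^2 k)}$ times a fixed polynomial, for any
number of candidates and voters. We obtain this by reducing each problem to
$2^{O(k)}$ times polynomially many $0/1$ programs with $O(k)$ rows. For the
four constructive types of voter control we give a converse reduction, so
their dependence on $k$ is that of $0/1$ programming, up to constant
factors in the parameter and a factor $2^{O(k)}$. We also show that the
subelectorates of $n$ voters that are decided by level $k$ have at most
$2^{O(k)}n^2$ different winner sets, and that the exponent two is optimal.
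\end{abstract}

\section{Introduction}

In \emph{electoral control}, a chair tries to determine the result of an
election by adding, deleting, or partitioning candidates or voters.
Bartholdi, Tovey, and Trick~\cite{BTT92} introduced the constructive
problems, in which the chair supports a given candidate, and Hemaspaandra,
Hemaspaandra, and Rothe~\cite{HHR07} the destructive ones. A voting system
\emph{resists} a type of control if the chair's problem is NP-hard. How
much protection this gives depends on which elections the hard instances
are.

Bucklin voting has an unusually long list of resistances. Erd\'elyi, Piras,
and Rothe~\cite{EPR10} proved 18 of a possible 22, including all those to
candidate control and to constructive control. Erd\'elyi et
al.~\cite{EFRS15} added a nineteenth. They also showed that constructive
control by adding or deleting voters is W[2]-hard in the number of voters
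added or deleted. Faliszewski et al.~\cite{FRRS15} proved that constructive
bribery is NP-complete. On the algorithmic side, voter control is known to
be fixed-parameter tractable in the number of candidates; see
Yang~\cite{Yan14}.

The reductions in~\cite{EPR10} are of two kinds. In thirteen of the
fourteen for candidate control, a successful chair ends the count on the
first or second level. In those for voter control, the chair's candidate
wins on a level that is at least the size of the ground set of an
exact-cover instance. Until then nobody has a majority. This suggests the
question of the present paper: \emph{Is voter control still hard if the
count has to stop within the first $k$ levels?} The winning level is
routinely guessed inside algorithms for Bucklin voting (see,
e.g.,~\cite{SFE17}), but we know of no study of it as a parameter for
control. It is at most the number of candidates and can be arbitrarily
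smaller.

There is reason to expect hardness for small~$k$. On level $k$, Bucklin
voting compares $k$-approval scores, and constructive control of
$k$-approval is NP-complete for $k\geq 3$ when deleting voters and for
$k\geq 4$ when adding them~\cite{Lin11}. Few candidates have a majority in
any one electorate, but which ones do depends on the voters whom the chair
selects, so no rival can be ignored in advance. Moreover, when voters are
partitioned and ties promote, the chair has to choose whole sets of tied
winners.

Nevertheless, we show that every standard type of voter control is
fixed-parameter tractable in~$k$, while every standard type of candidate
control is NP-complete for $k=2$. For constructive voter control the answer
is more precise. Up to a factor $2^{O(k)}$ and a polynomial, controlling
elections of level at most $k$ with arbitrarily many candidates is
equivalent to controlling elections with $O(k)$ candidates, and both are
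equivalent to solving $0/1$ programs with $O(k)$ rows. Rohwedder and
W\c{e}grzycki~\cite{RW24} proved equivalences between such programs and
several covering, packing, and string problems. For solving the programs we
rely on Eisenbrand and Weismantel~\cite{EW20} or, for the better running
time, on a recent algorithm of Jansen and Schumacher (see~\cite{CMZ26}).

The reduction has two steps. We first list all sets of candidates that can
be popular simultaneously in some subelectorate. This step is a variant of
the entropy bounds for fractional edge covers due to Shearer~\cite{CGFS86},
Friedgut and Kahn~\cite{FK98}, and Grohe and Marx~\cite{GM14}.
Marx~\cite{Mar08} used such bounds to find the occurrences of a given
pattern in a hypergraph. Our pattern is not given, and we count over all
patterns at once. We then merge the remaining candidates into $O(k)$ blocks,
none of which has a majority even collectively. This step adapts the
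collision counting of Fredman, Koml\'os, and Szemer\'edi~\cite{FKS84} and
the prefix trees of extendible hashing~\cite{FNPS79}, in the spirit of
color coding~\cite{AYZ95}.

Section~\ref{sec:prelim} defines the problems. Section~\ref{sec:results}
states and proves the results, and Section~\ref{sec:conclusions} lists what
remains open. The appendix states the results that we use from other papers.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Elections and Their Levels}

An \emph{election} $(C,V)$ has a set $C$ of $m$ candidates and a list $V$
of $n$ votes, each a linear order of~$C$. Equal votes count as different
members of $V$, and we use set notation for sublists. For $X\subseteq V$,
the \emph{level~$i$ score} $\score{X}{i}{c}$ is the number of votes in $X$
that have $c$ in one of their first $i$ positions. All level~$0$ scores are
zero.

The \emph{level} of $(C,X)$ is the least $\ell$ such that
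$\score{X}{\ell}{c}>|X|/2$ for some~$c$. The \emph{(Bucklin) winners} are
the candidates with the highest level~$\ell$ score. An election without
votes or without candidates has level $0$ and no winner.

Once a bound $k\leq m$ is fixed, $T_v$ denotes the set of the first $k$
candidates of vote~$v$. In a displayed vote, a set stands for its members
in a fixed order, and dots stand for all candidates not mentioned.

\subsection{Types of Electoral Control}

We use the 22 control types of~\cite{EPR10}. Each instance has a
distinguished candidate, who is to become the unique winner in the
\emph{constructive} variant, and is not to be the unique winner in the
\emph{destructive} variant. Each of the following eleven actions comes in
both variants.

There are four actions on voters. The chair may \emph{add} a limited number
of votes from a given pool, \emph{delete} a limited number of votes, or
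\emph{partition} $V$ into $V_1$ and $V_2$ under one of two tie-handling
rules. After a partition, the candidates promoted from $(C,V_1)$ and
$(C,V_2)$ meet in a final election in which all of $V$ votes. Under rule TP
(ties promote) all winners of a subelection are promoted. Under rule TE
(ties eliminate) only a unique winner is.

There are seven actions on candidates. The chair may \emph{add} a limited
or an unlimited number of candidates from a given pool, or \emph{delete} a
limited number of candidates other than the distinguished one. The chair
may also split $C$ into $C_1$ and $C_2$, under TE or TP. The candidates
promoted from $(C_1,V)$ then face either all of $C_2$ (\emph{partition}) or
those promoted from $(C_2,V)$ (\emph{run-off partition}).

For each control type $\CT$ we study the following problem.
\begin{description}
\item[Name:] \textsc{Level-Bounded} $\CT$.
\item[Instance:] An instance of $\CT$ and a positive integer $k$.
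\item[Question:] Can the chair reach the goal by a permitted action after
which every election that is held has level at most~$k$?
\end{description}
For $k\geq m$ this is the standard problem, so we assume $k\leq m$. The
bound applies to the elections that result from the action. Bounding the
level of the original election would not help, since that level is at most
four in the voter-control reductions of~\cite{EPR10}.

In \textsc{Level-Bounded Bribery}, each vote has a nonnegative integer
price, written in binary. The question is whether votes of total price
within a given budget can be replaced by arbitrary votes so that the
distinguished candidate is the unique winner and the level is at most~$k$.

\subsection{Fixed-Parameter Tractability and Binary Programs}

A problem is \emph{fixed-parameter tractable} (FPT) in $k$ if it can be
solved in time $f(k)\poly$, where $|I|$ is the input length and the
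exponent does not depend on~$k$.

A \emph{binary program} has variables $x_1,\dots,x_q\in\{0,1\}$ and $r$
\emph{rows} of the form
\[
l_i\ \leq\ \sum_{j\in S_i}x_j\ \leq\ u_i ,
\]
and possibly a linear objective. Apart from trivially infeasible cases, we
may take the bounds to be integers with $0\leq l_i\leq u_i\leq q$. Adding
$u_i-l_i$ new variables to row $i$ turns it into an equation with
right-hand side~$u_i$. By Theorem~\ref{thm:ilp}, binary programs can
therefore be solved in time $2^{O(r\log^2 r)}\poly$. If one uses only the
older algorithm of~\cite{EW20}, the exponent $k\log^2k$ in our results
becomes $k^2\log k$, and nothing else changes.

\section{Results}
\label{sec:results}

\subsection{Overview}

Table~\ref{tab:results} compares the level-bounded problems with the
standard ones.

\begin{theorem}
\label{thm:main}
For Bucklin voting the following hold.
\begin{enumerate}
\item All 14 level-bounded candidate-control problems are NP-complete for
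every fixed $k\geq 2$.
\item All eight level-bounded voter-control problems and
\textsc{Level-Bounded Bribery} reduce, in deterministic time
$2^{O(k)}\poly$, to solving binary programs with $O(k)$ rows. Hence they
can be solved in time $2^{O(k\log^2k)}\poly$.
\item Feasibility of a binary program with $r\geq2$ rows reduces in
polynomial time to each of the four constructive voter-control problems
with $2r+4$ candidates, both in the standard form and in the level-bounded
form with $k=r+2$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:equivalence}
Let $g$ be nondecreasing with $g(r)\geq r$ and $g(2r)=O(g(r))$, and let
$\CT$ be a constructive type of voter control. For Bucklin voting the
following are equivalent.
\begin{enumerate}
\item[(a)] Feasibility of binary programs is decidable in time
$2^{O(g(r))}\poly$.
\item[(b)] \textsc{Level-Bounded} $\CT$ is decidable in time
$2^{O(g(k))}\poly$.
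\item[(c)] The standard problem $\CT$ is decidable in time
$2^{O(g(m))}\poly$.
\end{enumerate}
\end{corollary}

Indeed, (a) implies (b) by the second part of Theorem~\ref{thm:main}, whose
programs need no objective in the case of control. Setting $k=m$ shows that
(b) implies (c), and the third part shows that (c) implies~(a).

\begin{table}[t]
\centering
\small
\begin{tabular}{|l||c|c||c|c|}
\hline
 & \multicolumn{2}{c||}{Standard \cite{EPR10,EFRS15}}
 & \multicolumn{2}{c|}{Level at most $k$}\\ \cline{2-5}
Control by & Const. & Dest. & Const. & Dest.\\ \hline\hline
Any action on candidates & NPC & NPC & NPC for $k=2$ & NPC for $k=2$\\ \hline
Adding voters & NPC & P & \textbf{FPT}$^*$ & P\\ \hline
Deleting voters & NPC & P & \textbf{FPT}$^*$ & P\\ \hline
Partition of voters, TE & NPC & NPC & \textbf{FPT}$^*$ & \textbf{FPT}\\ \hline
Partition of voters, TP & NPC & --- & \textbf{FPT}$^*$ & \textbf{FPT}\\ \hline
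\end{tabular}
\caption{Control of Bucklin elections. NPC means NP-complete, and the dash
is the case that the cited papers leave open. The main new results are in
boldface. A star marks the problems covered by
Corollary~\ref{cor:equivalence}.}
\label{tab:results}
\end{table}

\subsection{Tied Winners}
\label{sec:ties}

Up to $2k-1$ candidates can tie on level~$k$, which gives the bound
$m^{O(k)}$ on the number of winner sets that a chair can produce by
selecting voters. In fact the exponent need not depend on~$k$.

\begin{theorem}
\label{thm:ties}
Let $(C,V)$ have $n\geq1$ votes. The elections $(C,X)$ with $X\subseteq V$
and level at most $k$ have at most $2\cdot64^kn^2$ different winner sets.
For every $k\geq2$, this number can be at least $2^k-1$ with $n=2k$, and at
least $(n/(2k-1))^{2-1/k}$ for infinitely many~$n$.
\end{theorem}

We will need the upper bound in a more general form. For a positive integer
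$h$, call $W\subseteq C$ \emph{$h$-covered} if there is a probability
distribution on $V$ under which $\Pr_v[c\in T_v]\geq1/h$ for every
$c\in W$.

\begin{lemma}
\label{lem:covered}
Every $h$-covered set has at most $hk$ members, and there are at most
$2\cdot 2^{h(h+1)k}n^h$ such sets. For fixed $h$ they can be listed in time
$2^{O(k)}\poly$.
\end{lemma}

\begin{proof}
If $W$ is $h$-covered, then $|W|/h\leq\mathbb{E}_v|W\cap T_v|\leq k$.

Fix $j\geq1$, and suppose that there are $M\geq1$ $h$-covered sets of
size~$j$. Order $C$ and write these sets as increasing sequences. Let
$N(\sigma)$ be the number of them that begin with the sequence~$\sigma$.
For such a set $W=(c_1,\dots,c_j)$ put
\[
p_i(W)=\frac{N(c_1,\dots,c_i)}{N(c_1,\dots,c_{i-1})},
\qquad\text{so that}\qquad \prod_{i=1}^jp_i(W)=\frac1M .
\]
Draw $v$ from a distribution witnessing that $W$ is $h$-covered. The
numbers $-\log p_i(W)$ are nonnegative, so
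\[
\mathbb{E}_v\sum_{i:\,c_i\in T_v}-\log p_i(W)\ \geq\ \frac{\log M}{h}.
\]
Hence there is a vote $v$ such that $J=\{i : c_i\in T_v\}$ satisfies
\begin{equation}
\label{eq:mass}
\prod_{i\notin J}p_i(W)\ \geq\ M^{-(1-1/h)} .
\end{equation}
Choose such a vote, and give $W$ the \emph{label} $(v,J,W\cap T_v)$. There
are at most $n2^j2^k$ labels.

For a fixed label $(v,J,Z)$, generate a random sequence of length $j$ from
left to right. At a position in $J$, append the next member of $Z$ in
increasing order. At any other position, extend the current sequence
$\sigma$ by $c$ with probability $N(\sigma c)/N(\sigma)$, and abort if
$N(\sigma)=0$. A set $W$ with this label is generated with probability
equal to the left-hand side of~\eqref{eq:mass}. These events are disjoint,
so at most $M^{1-1/h}$ sets have the label. Therefore
$M\leq n2^{j+k}M^{1-1/h}$, that is,
\[
M\leq(n2^{j+k})^h .
\]
This also holds for $j=0$, and summing over $0\leq j\leq hk$ gives the
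bound.

Whether a given set is $h$-covered is a linear feasibility problem, and
subsets of $h$-covered sets are $h$-covered. Start with the empty set, and
try to extend each set found by each candidate larger than all its members.
This lists all $h$-covered sets with at most $m$ tests for each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
If $X\neq\emptyset$ and $(C,X)$ has level at most $k$, the uniform
distribution on $X$ shows that its winner set is $2$-covered. The empty set
is $2$-covered too. Lemma~\ref{lem:covered} gives the upper bound.

For the first example, take $k$ votes that begin with $c_1\,\cdots\,c_k$.
For $1\leq i\leq k$, also take a vote $v_i$ that begins with $k-1$ dummy
candidates of its own followed by~$c_i$. Given a nonempty
$J\subseteq\{1,\dots,k\}$, select the $v_i$ with $i\in J$ and $|J|$ votes
of the first kind. Nobody has a majority before level~$k$, and the winners
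are the $c_i$ with $i\in J$.

For the second example, take disjoint sets $C_i$ of $N$ candidates each,
indexed modulo $2k-1$. For each $i$ and each sequence in
$C_i\times\dots\times C_{i+k-1}$, take a vote that begins with this
sequence. Then $n=(2k-1)N^k$. Choose one candidate from every $C_i$, and
select the $2k-1$ votes whose first $k$ candidates are all chosen. For
$j\leq k$, the chosen candidates have level~$j$ score $j$ and all others
have score zero. So each of the $N^{2k-1}$ choices is a winner set on
level~$k$.
\end{proof}

\subsection{Candidate Control}

Thirteen of the fourteen cases only require checking the levels in the
reductions of~\cite{EPR10}. Their reduction for constructive control by
deleting candidates has unbounded level, and we replace it by a variant
that stops by level two.

\begin{theorem}
\label{thm:candidates}
For every fixed $k\geq2$, all 14 level-bounded candidate-control problems
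for Bucklin voting are NP-complete.
\end{theorem}

\begin{proof}
Membership in NP is clear. Take the election of Theorem~\ref{thm:epr}, with
distinguished candidate $w$ in the constructive cases and $c$ in the
destructive ones. For adding candidates, $B$ is the pool and the limit, if
any, is~$\kappa$. For destructive deletion the limit is $|B|-\kappa$.

If there is no hitting set of size at most $\kappa$, then $c$ is the unique
winner of every election in which it takes part, and every action fails.
Otherwise let $B'$ be a hitting set of size exactly~$\kappa$. Adding $B'$
or deleting $B-B'$ makes $w$ the unique winner on level two. In the eight
partition cases choose $C_1=B'\cup\{c,d,w\}$ and $C_2=B-B'$. Then $w$ alone
wins $(C_1,V)$ on level two. By the third part of Theorem~\ref{thm:epr},
$(C_2,V)$ has level one, and $w$ wins the final on level one.

For constructive deletion we reduce from \textsc{Vertex Cover}. Given a
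graph with $e\geq1$ edges and a bound $\kappa$, the candidates are the
vertices, three further candidates $w,y,z$, and a set $D$ of $\kappa+3$
dummies. The distinguished candidate is $w$, the deletion limit is
$\kappa$, and there are $2e+1$ votes:
\begin{center}
\begin{tabular}{|c||l|c|l|}
\hline
\# & For each \ldots & number of votes & ranking\\ \hline\hline
1 & edge $\{u,u'\}$ & $1$ & $u\ \ u'\ \ w\ \ z\ \cdots$\\ \hline
2 & & $e$ & $D\ \cdots$\\ \hline
3 & & $1$ & $w\ \ y\ \ D\ \cdots$\\ \hline
\end{tabular}
\end{center}
We claim that there is a vertex cover of size at most $\kappa$ if and only
if the chair can succeed.

From left to right: After the cover is deleted, $w$ has level~$2$ score
$e+1$ and everybody else has at most~$e$.

From right to left: At least three members of $D$ survive, so the level~$3$
score of $w$ is at most $e+1$. The first surviving member of $D$ has
level~$3$ score at least $e+1$. To be the unique winner, $w$ must therefore
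have a majority by level two. Then $w$ is among the first two candidates in
every vote of group~1, so the deleted vertices cover all edges.
\end{proof}

\subsection{Voter Control}

\begin{theorem}
\label{thm:voters}
Given an instance of a level-bounded voter-control problem for Bucklin
voting, one can compute in time $2^{O(k)}\poly$ a list of binary programs
with at most $64k+2$ rows each, such that the chair can succeed if and only
if one of them is feasible.
\end{theorem}

Writing down the scores directly would take $\Theta(m)$ rows. To save rows
we merge candidates. Say that a partition of $C$ \emph{fits} a nonempty
list $X\subseteq V$ if every block $B$ with $|B|\geq2$ satisfies
\[
|\{v\in X : T_v\cap B\neq\emptyset\}|\ \leq\ |X|/2 .
\]
No member of such a block has a majority by level $k$, and a single row
certifies this for the whole block.

\begin{lemma}
\label{lem:merge}
In time $2^{O(k)}\poly$ one can compute a list of partitions of $C$, each
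with at most $16k$ blocks, such that every nonempty $X\subseteq V$ is
fitted by one of them.
\end{lemma}

\begin{proof}
Let $d=\lceil\log_2(m+1)\rceil$. Identify $C$ with a subset of the field
$\mathbb{F}_{2^d}$, whose elements we write as $d$-bit strings with respect
to a basis over~$\mathbb{F}_2$. The list has one partition for each choice
of
\begin{itemize}
\item a $4$-covered set $H$,
\item a nonzero $\alpha\in\mathbb{F}_{2^d}$, and
\item a full binary tree of depth at most $d$ with fewer than $12k$ inner
nodes.
\end{itemize}
Name the nodes of the tree by bit strings in the usual way, and put
\[
B_\sigma=\{c\in C-H : \alpha c\text{ begins with }\sigma\}.
\]
The blocks are the singletons $\{c\}$ with $c\in H$ and the nonempty sets
$B_\sigma$ with $\sigma$ a leaf. There are at most $4k+12k$ of them. Since
there are at most $4^j$ full binary trees with $j$ inner nodes,
Lemma~\ref{lem:covered} gives the time bound.

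Now fix a nonempty $X$. Give each candidate the weight
$\omega(c)=\score{X}{k}{c}/|X|$, so the total weight is at most~$k$. The
set $H=\{c:\omega(c)\geq1/4\}$ is $4$-covered. Choose $\alpha\neq0$
uniformly at random, and call a string $\sigma$ \emph{overloaded} if
$\omega(B_\sigma)>1/2$. Every candidate outside $H$ weighs less than $1/4$,
so an overloaded string satisfies
\[
\sum_{\substack{c,c'\in B_\sigma\\ c\neq c'}}\omega(c)\omega(c')
=\sum_{c\in B_\sigma}\omega(c)\bigl(\omega(B_\sigma)-\omega(c)\bigr)
>\frac18 .
\]
For $c\neq c'$, the element $\alpha(c-c')$ is uniform among the nonzero
field elements. Thus $\alpha c$ and $\alpha c'$ agree in their first $i$
bits with probability $(2^{d-i}-1)/(2^d-1)\leq2^{-i}$. The left-hand side
above, summed over all $\sigma$ of length $i$, therefore has expectation at
most $k^22^{-i}$. It follows that the expected number of overloaded strings
is at most
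\[
\sum_{i\geq0}\min\{2^i,\,8k^22^{-i}\}\ \leq\ 4\sqrt8\,k\ <\ 12k ,
\]
where we split the sum at $2^i=\sqrt8\,k$ into two geometric series.

Fix an $\alpha$ with fewer than $12k$ overloaded strings. Prefixes of
overloaded strings are overloaded. No string of length $d$ is overloaded,
because multiplication by $\alpha$ is injective. So the overloaded strings
are the inner nodes of a full binary tree of depth at most~$d$. Each leaf
$\sigma$ of this tree has $\omega(B_\sigma)\leq1/2$, and so $B_\sigma$
meets $T_v$ for at most $|X|/2$ votes $v\in X$. The partition given by $H$,
$\alpha$, and this tree fits~$X$.
\end{proof}

From now on we identify $X\subseteq V$ with its characteristic vector
$(x_v)_{v\in V}$. The next lemma describes all subelectorates of level at
most $k$ together with their winners.

\begin{lemma}
\label{lem:programs}
In time $2^{O(k)}\poly$ one can compute a list of pairs $(P,W)$, where $P$
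is a binary program in the variables $x_v$ with at most $32k+1$ rows and
$W\subseteq C$, such that the following holds for all $X\subseteq V$ and
$W\subseteq C$. The election $(C,X)$ has level at most $k$ and winner set
$W$ if and only if $X$ solves $P$ for some listed pair $(P,W)$.
\end{lemma}

\begin{proof}
One pair consists of the program $|X|=0$ and the empty set. For the others,
choose a partition from Lemma~\ref{lem:merge} and integers $t,\ell,s$ with
$1\leq t\leq n$, $1\leq\ell\leq k$, and $t/2<s\leq t$. Let $S$ be the set
of candidates that form singleton blocks, and choose a nonempty
$W\subseteq S$, in one of at most $2^{16k}$ ways. The program is
\begin{align*}
|X|&=t,\\
\score{X}{\ell-1}{c}&\leq\lfloor t/2\rfloor &&\text{for } c\in S,\\
\score{X}{\ell}{c}&=s &&\text{for } c\in W,\\
\score{X}{\ell}{c}&\leq s-1 &&\text{for } c\in S-W,\\
|\{v\in X:T_v\cap B\neq\emptyset\}|&\leq\lfloor t/2\rfloor
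 &&\text{for each block $B$ with } |B|\geq2 .
\end{align*}
Each left-hand side is a sum of distinct variables. Apart from the first
row, there are at most two rows for each block.

Let $X$ be a solution. By the last group of rows, candidates outside $S$
have level~$\ell$ score at most $t/2<s$. So nobody has a majority on level
$\ell-1$, and on level $\ell$ the highest score is the majority $s$,
attained exactly by~$W$.

Conversely, let $X\neq\emptyset$ have level $\ell\leq k$, winner set $W$,
and winning score~$s$. Take a listed partition that fits~$X$. Each winner
lies in $T_v$ for more than half of the $v\in X$ and so forms a singleton
block. With $t=|X|$, all rows hold.
\end{proof}

By Theorem~\ref{thm:ties}, the length of such a list must in general be
exponential in~$k$.

\begin{proof}[Proof of Theorem~\ref{thm:voters}]
Let $w$ be the distinguished candidate. Call a winner set \emph{desired} if
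it equals $\{w\}$ in the constructive case, and if it differs from $\{w\}$
in the destructive case.

For deleting at most $\kappa$ voters, keep the pairs $(P,W)$ of
Lemma~\ref{lem:programs} with $W$ desired, and add the row
$|X|\geq n-\kappa$.

For adding at most $\kappa$ voters from a pool $V'$, apply the lemma to
$V\cup V'$. Keep the pairs with $W$ desired, and add the rows
$|X\cap V|=|V|$ and $|X\cap V'|\leq\kappa$.

For partition of voters, go through all choices of two listed pairs
$(P_1,W_1)$ and $(P_2,W_2)$. Under either tie-handling rule, $W_1$ and
$W_2$ determine the final election, since all of $V$ votes in it. Keep the
choice if this election has level at most $k$ and a desired winner set.
Then require that $X$ solve $P_1$ and that $V-X$ solve~$P_2$. This is a
binary program with at most $64k+2$ rows, because a row
$l\leq\sum_{v\in U}(1-x_v)\leq u$ can be written as
$|U|-u\leq\sum_{v\in U}x_v\leq|U|-l$.

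In each case, Lemma~\ref{lem:programs} shows that the solutions of the
programs are exactly the successful actions.
\end{proof}

The proof works equally well if the final election is exempt from the level
bound. Consequently, if some candidate is among the first $k$ in every
vote, including those in the pool, then all eight \emph{standard}
voter-control problems can be solved in time $2^{O(k\log^2k)}\poly$.

Destructive control by adding or deleting voters stays in P even when $k$
is part of the input. For nonempty $X$, the chair's goal is met exactly if
there are $a\neq w$ and $\ell\leq k$ with
\[
\score{X}{\ell-1}{w}\leq|X|/2<\score{X}{\ell}{a}
\quad\text{and}\quad
\score{X}{\ell}{w}\leq\score{X}{\ell}{a}.
\]
Trying all values of $a$, $\ell$, $|X|$, and $\score{X}{\ell}{a}$ leaves
programs with a constant number of rows.

We next prove the third part of Theorem~\ref{thm:main}.

\begin{construction}
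\label{con:converse}
Let a binary program be given as $Ax=b$ with $A\in\{0,1\}^{r\times q}$,
$r\geq2$, $q\geq1$, and $0\leq b_i\leq q$. Append $q$ zero columns to~$A$.
The program is feasible if and only if some $q$ of the $2q$ columns sum
to~$b$.

The candidates are $w$, $z$, and $a_i,\bar a_i$ for $0\leq i\leq r$. For
bits $y_0,\dots,y_r$, let $\langle y_0,\dots,y_r\rangle$ be the sequence
whose entry with index $i$ is $a_i$ if $y_i=1$ and $\bar a_i$ if $y_i=0$.
Put $E_{ij}=1$ if $j>b_i$, and $E_{ij}=0$ otherwise. There are $4q+1$
votes:
\begin{center}
\upshape
\begin{tabular}{|c||l|c|l|}
\hline
\# & For each \ldots & number of votes & ranking\\ \hline\hline
1 & $j\in\{1,\dots,2q\}$ & $1$ &
 $\langle1,A_{1j},\dots,A_{rj}\rangle\ \ w\ \cdots$\\ \hline
2 & $j\in\{1,\dots,q\}$ & $1$ &
 $\langle0,E_{1j},\dots,E_{rj}\rangle\ \ w\ \cdots$\\ \hline
3 & & $q+1$ & $z\ \ a_0\ \ \bar a_0\ \cdots\ w$\\ \hline
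\end{tabular}
\end{center}
\end{construction}

Call a nonempty sublist $X$ \emph{balanced} if it has no vote of group~3
and every $a_i$ has level~$r+1$ score $|X|/2$. By the case $i=0$, a
balanced list has the same number $f\leq q$ of votes from groups 1 and~2.
Call it \emph{full} if $f=q$. For $i\geq1$, group~2 gives $a_i$ exactly
$q-b_i$ points by level $r+1$. So a full balanced list exists if and only
if the program is feasible.

\begin{lemma}
\label{lem:balanced}
In Construction~\ref{con:converse}, $w$ is a winner of $(C,X)$ if and only
if $X$ is balanced. In that case $w$ is the unique winner and the level is
$r+2$.
\end{lemma}

\begin{proof}
Let $X\neq\emptyset$. Candidate $w$ has no points up to level $r+1\geq3$.
If $X$ has a vote of group~3, the level~$3$ scores of $a_0$ and $\bar a_0$
sum to more than $|X|$. One of them then has a majority, and $w$ loses.
Otherwise the level~$r+1$ scores of $a_i$ and $\bar a_i$ sum to $|X|$ for
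every~$i$, so the count passes level $r+1$ exactly if $X$ is balanced. Then
$w$ has score $|X|$ on level $r+2$, and everybody else has at most $|X|/2$.
\end{proof}

\begin{lemma}
\label{lem:converse}
For each constructive type of voter control,
Construction~\ref{con:converse} yields an instance with distinguished
candidate $w$ that has the following properties. If the program is
feasible, the chair can succeed with all levels at most $r+2$. If it is
infeasible, the chair cannot succeed on any level.
\end{lemma}

\begin{proof}
For adding voters, register group~2, let group~1 be the pool, and allow $q$
additions. For deleting voters, start with groups 1 and~2 and allow $q$
deletions. In both cases the balanced lists that the chair can produce are
exactly the full ones, and Lemma~\ref{lem:balanced} applies.

For partition of voters use all three groups. We show that the program is
feasible if and only if the chair can succeed, under either tie-handling
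rule.

From left to right: Let $V_1$ be a full balanced list, which $w$ alone wins
on level $r+2$. Its complement has $2q+1$ votes, and $z$ wins it on level
one. In the final, $3q$ of the $4q+1$ voters prefer $w$ to~$z$, so $w$ wins
on level one.

From right to left: Candidate $w$ must win a subelection, say $(C,V_1)$. So
$V_1$ is balanced, with $f$ votes from each of groups 1 and~2. Suppose that
$f<q$. Then $V_2$ has $4q-2f+1$ votes, and a majority takes $2q-f+1$ of
them. The nonzero level~$1$ scores in $V_2$ are $2q-f$, $q-f$, and $q+1$,
none of which is a majority. On level two, $a_0$ has $3q-f+1$ points and
everybody else has at most $3q-2f$. So the finalists are $w$ and $a_0$, and
the $3q+1$ voters of groups 1 and~3 elect~$a_0$. This contradiction shows
that $V_1$ is full.
\end{proof}

We end this section by showing that the algorithm needs the majority
threshold and not merely short ballots. In \emph{fallback
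voting}~\cite{BS09}, voters rank only the candidates they approve of. The
count proceeds as in Bucklin voting, and if no majority is ever reached,
the most approved candidates win. The proof of Theorem~\ref{thm:voters}
needs only $|T_v|\leq k$. It therefore also covers fallback voting when
each nonempty election held must be decided by a majority by level~$k$.
Without this requirement, the usual reduction for approval voting
(cf.~\cite{HHR07,Lin11}) applies.

\begin{proposition}
Constructive control by adding voters is NP-complete for fallback voting,
even if every voter approves of at most four candidates.
\end{proposition}

\begin{proof}
Take an instance of \textsc{Exact Cover by Three-Sets} with $3p$ elements,
$p\geq3$. The candidates are the elements and~$w$. For each element,
register $p-2$ votes that approve only of it. For each set $S$, put a vote
approving of $S\cup\{w\}$ in the pool, and allow $p$ additions. After
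$j\leq p$ additions, nobody has more than $p-2+j$ approvals among
$3p(p-2)+j$ votes, so there is no majority. Candidate $w$ has $j$
approvals. This exceeds the score of every element exactly if $j=p$ and the
added sets are disjoint.
\end{proof}

\subsection{Bribery}

The following result completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}
\textsc{Level-Bounded Bribery} for Bucklin voting reduces in time
$2^{O(k)}\poly$ to optimizing binary programs with $O(k)$ rows.
\end{theorem}

\begin{proof}
Assume $n\geq2$. The distinguished candidate $w$ is the unique winner on a
level at most $k$ if and only if the following holds for some $\ell\leq k$
and some integer $s>n/2$:
\begin{quote}
$(*)$\quad $w$ has level~$\ell$ score $s$, and every rival has
level~$\ell-1$ score at most $\lfloor n/2\rfloor$ and level~$\ell$ score at
most $s-1$.
\end{quote}
Moving $w$ to the top of a vote preserves $(*)$, possibly with a
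larger~$s$. So we may assume that all new votes begin with~$w$. Bribing
everybody always succeeds, and we check its price separately. Otherwise try
all $\ell$ and $s$ and all numbers $\beta<n$ of bribed voters. Let $X$ be
the list of the $n-\beta$ votes that are kept. The objective is to maximize
the total price of~$X$.

Suppose that $m\leq4k$. A new vote affects $(*)$ only through the sets of
its first $\ell-1$ and its first $\ell$ candidates, which leaves at most
$4^m$ types of new votes. Introduce $\beta$ variables for each type. Two
rows fix the numbers of kept and of new votes, and at most $2m$ rows
express~$(*)$.

Suppose now that $m>4k$. We claim that $X$ can be completed to satisfy
$(*)$ if and only if $\score{X}{\ell}{w}=s-\beta$ and the rivals' scores in
$X$ obey the bounds in~$(*)$. Necessity is clear. For sufficiency, fill
positions $2,\dots,\ell$ of the new votes one at a time. Always use a
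candidate who is not yet in that vote and whose current level~$\ell$ score
is less than $\lfloor n/2\rfloor$. The first condition excludes fewer than
$k$ candidates, and the second at most $kn/\lfloor n/2\rfloor\leq3k$, so
there is always a choice. Every candidate used ends with level~$\ell$ score
at most $\lfloor n/2\rfloor\leq s-1$, which proves the claim.

For each partition from Lemma~\ref{lem:merge}, write rows for
$|X|=n-\beta$, for the score of $w$, and for the two bounds on each rival
who forms a singleton block. For each larger block $B$, require that $B$
meet $T_v$ for at most $\lfloor n/2\rfloor$ votes $v\in X$. Every solution
satisfies the conditions of the claim. Conversely, every $X$ of size
$n-\beta$ that satisfies them solves the program of a partition that
fits~$X$.
\end{proof}

\section{Conclusions and Open Questions}
\label{sec:conclusions}

The winning level separates the two families of control for Bucklin voting.
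Candidate control is NP-complete already for counts that stop by the second
level. Voter control and constructive bribery are solvable in polynomial
time whenever the count must stop by a fixed level, and the degree of the
polynomial does not depend on that level. Unless $\mathrm{P}=\mathrm{NP}$,
the unbounded levels in the voter-control reductions of~\cite{EPR10} thus
cannot be avoided. For constructive voter control, the level is as good a
parameter as the number of candidates, in the sense of
Corollary~\ref{cor:equivalence}.

We have not proved a converse reduction for the two types of destructive
control by partition of voters, and they may admit a better dependence
on~$k$. Our constants and the degree of our polynomial are large, and it
would be useful to know whether time $f(k)|I|$ is possible. Finally, the
proof of Theorem~\ref{thm:voters} picks one listed program for each
district. Is partition into many districts fixed-parameter tractable in the
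level and the number of districts together?

\appendix

\section{Earlier Results Used in Section~\ref{sec:results}}

\begin{theorem}
\label{thm:ilp}
Consider the integer program
$\min\{c^{\mathsf T}x : Ax=b,\ 0\leq x\leq u,\ x\in\mathbb{Z}^q\}$ with
integer data and $r$ equations, where the entries of $A$ have absolute
value at most $\Delta$ and $\Delta\geq2$.
\begin{enumerate}
\item \textup{(Eisenbrand and Weismantel~\cite[Theorem~8]{EW20}.)}
It can be solved deterministically in time $(r\Delta)^{O(r^2)}\poly$.
\item \textup{(Jansen and Schumacher, in the form stated
in~\cite{CMZ26}.)} For fixed $\eta>0$, it can be solved deterministically
in time $2^{O_\eta(r\log^2r)}\Delta^{(1+\eta)r}\poly$.
\end{enumerate}
\end{theorem}

\textsc{Restricted Hitting Set} asks whether a collection $\mathcal S$ of
nonempty subsets of $B$ has a hitting set of size at most $\kappa$, where
$|\mathcal S|>|B|>\kappa\geq1$.

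\begin{theorem}[{\cite[Lemma~3.7, Construction~3.8, and Lemma~3.9]{EPR10}}]
\label{thm:epr}
\textsc{Restricted Hitting Set} is NP-complete. From an instance
$(B,\mathcal S,\kappa)$ one can construct in polynomial time a Bucklin
election $(B\cup\{c,d,w\},V)$ with the following properties.
\begin{enumerate}
\item If $B'$ is a hitting set of size $\kappa$, then $w$ is the unique
winner of $(B'\cup\{c,d,w\},V)$, on level two.
\item If there is no hitting set of size at most $\kappa$, then $c$ is the
unique winner of $(C',V)$ for every set $C'$ of candidates that
contains~$c$.
\item More than half of the votes rank $w$ above all of $B$ and rank $B$ in
one common order.
\end{enumerate}
\end{theorem}

The third property is read off the construction. Its voter groups 2, 3,
and~6 rank the candidates in this way, and they contain
$4|\mathcal S|(\kappa+1)+10$ of the $6|\mathcal S|(\kappa+1)+4|B|+11$
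votes.

\end{document}
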